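# The Exact Convergence Rate of the CGLS Method after an Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CGLS method solves a full rank least squares problem with $n$ unknowns in at most $n$ steps, but one error can destroy this property. We determine what happens instead. Let the recurrence run in exact arithmetic from any normal equation residual $r$ and any direction $p$ with $(r,p)>(r,r)/2$, which is the condition for the error to decrease. We show that an explicit rational function $\Delta$ of one variable is conserved. If $\Delta\equiv1$, the method terminates. Otherwise the error at step $j$ lies between two constant multiples of $e^{-jg}$, where $g$ is the value at the origin of the Green function of the intervals on which $\Delta<0$. For distinct singular values we describe the intervals that occur. The rate formula extends to the Polak–Ribière method with exact line searches on smooth uniformly convex functions. Finally, we consider geometrically distributed singular values with condition number $\kappa$, and an initial residual with no negligible component. Suppose that $\ln n\ll\ln\kappa\ll\ln(1/\varepsilon)$ and $\ln\kappa\,\ln(1/\varepsilon)/n\to\tau\in(0,\infty)$. Then a relative error $\varepsilon$ in the first inner product alone raises the number of steps needed for accuracy $\varepsilon$ from at most $n=\kappa^{o(1)}$ to $\kappa^{\gamma+o(1)}$, where $\gamma\in(0,1)$ solves $\tau\gamma\tan(\pi\gamma/2)=\pi$.

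*Key words:* least squares problems, conjugate gradient method, loss of orthogonality, conserved quantities, Green function

## 1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $n$, and let $x_*$ solve

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2. \tag{1.1}$$

The CGLS method is the conjugate gradient (CG) method [7] for

$$Mx=A^{\mathrm T}b,\qquad M=A^{\mathrm T}A. \tag{1.2}$$

Ito and Hayami [8] compared it with GMRES methods for (1.1). In exact arithmetic both need at most $n$ steps. Yet on an ill-conditioned problem with $n=1000$, with the same diagonal scaling, their GMRES method took 983 steps and CG took 51560. They attributed the difference to the short recurrence of CG, which does not restore orthogonality once it is lost.

This raises a basic question: how fast does the CG recurrence converge after its orthogonality relations have been broken? The same question arises after a fault, a replacement of the residual, or a change of the matrix during a run. It has been known since the 1970s that the convergence is then usually only linear [3], [13]. To our knowledge, the rate has not been determined.

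We answer the question for disturbances of any size. The recurrence conserves a rational function $\Delta$, which can be computed from the current residual and direction. Unless it terminates, a disturbed run whose error decreases has the same relative errors as an undisturbed run for an operator with continuous spectrum, and this spectrum is the closure of the set where $\Delta<0$. This gives the error at every step and the exact rate (Theorem 3.3). For distinct singular values, each eigenvalue of $M$ opens into an interval having that eigenvalue as an endpoint (Theorem 3.4).

We give two applications. First, the unrestarted Polak–Ribière method with exact line searches, on a smooth uniformly convex function, has a definite asymptotic rate of the same form (Corollary 3.6). Second, for geometrically distributed singular values in the asymptotic range (4.1), we find the sharp power of the condition number that governs the number of steps after one small initial error (Theorem 4.2).

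All our results concern arithmetic that is exact after the disturbance, or whose later errors are summable. We do not analyze runs with errors of a fixed size at every step.

## 2. Previous results on the CGLS method

### 2.1. The CGLS method

We write $(u,v)=u^{\mathrm T}v$, also for complex vectors, and $\|\cdot\|$ for the Euclidean norm. The following is the method used in [8], except that the first direction is left free.

**Algorithm 2.1.** CGLS method with an arbitrary start

Choose $x_0$ and $p_0$, and set $r_0=A^{\mathrm T}(b-Ax_0)$.
**for** $j=0,1,2,\dots$ **until** $r_j=0$
  $\alpha_j=(r_j,r_j)/(p_j,Mp_j)$
  $x_{j+1}=x_j+\alpha_jp_j$
  $r_{j+1}=r_j-\alpha_jMp_j$
  $p_{j+1}=r_{j+1}+\dfrac{(r_{j+1},r_{j+1})}{(r_j,r_j)}\,p_j$
**end**

We assume $r_0\ne0$ and measure the error by

$$\eta_j=\|A(x_j-x_*)\|=(r_j,M^{-1}r_j)^{1/2}.$$

The *standard start* is $p_0=r_0$. It gives mutually orthogonal residuals. A run disturbed at a later step is covered by renumbering the steps. (If the disturbance separates the updated residual from the true one, the results apply to the correspondingly changed right-hand side.) A fixed right preconditioner is covered by absorbing it into $A$.

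One example will recur. Suppose that, with the standard start, the first inner product $(r_0,r_0)$ is stored as $(r_0,r_0)/(1+\varepsilon)$ and everything else is exact. The resulting $x_1,r_1,p_1$, and hence all later iterates, are those of Algorithm 2.1 with

$$p_0=(1+\varepsilon)r_0. \tag{2.1}$$

### 2.2. Wrong initial directions

Crowder and Wolfe [3] showed by example that CG can converge only linearly after a wrong start. Powell [13] proved that, for a convex quadratic, exact line searches and any downhill first direction, either the method terminates or its convergence is only linear. He also studied the conditions for termination.

An exact first line search gives $(r_1,p_1)=(r_1,r_1)$. By Lemma 3.1 below this relation persists, and every later $\alpha_j$ is an exact line search step. Thus Algorithm 2.1 includes this situation.

### 2.3. Rounding errors

Greenbaum [5] showed that finitely many slightly perturbed CG steps behave like exact steps for a larger matrix, whose eigenvalues lie in small intervals around those of $M$. See [6] for experiments and [1] for a recent simpler analysis. This gives upper bounds in terms of polynomials that are small on the intervals. In contrast, GMRES with modified Gram–Schmidt orthogonalization gives a backward stable solution of a numerically nonsingular system within $n$ steps [11].

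Let $\kappa$ be the condition number of $A$. Musco, Musco and Sidford [10] constructed spectra with $O(\ln\kappa\,\ln(1/\varepsilon))$ points for which polynomials that are small on intervals of radius $\varepsilon$ need degree $\Omega(\kappa^{2/5})$. They suggested that the exponent could be raised to $1$. They also stressed that their bound concerns polynomials and is not a lower bound for the algorithm.

### 2.4. Polynomials on several intervals

Let $\Pi_j$ be the set of real polynomials $P$ of degree at most $j$ with $P(0)=1$. Let $E\subset(0,\infty)$ be a nonempty finite union of nondegenerate compact intervals. We denote by $g(E)>0$ the value at $0$ of the Green function of the complement of $E$ with pole at infinity; see [4]. For one interval,

$$e^{-g([s,t])}=\frac{\sqrt t-\sqrt s}{\sqrt t+\sqrt s}.$$

Let $\varpi$ be the harmonic measure on $E$ seen from $0$. Its density is algebraic on each interval, with inverse square root singularities at the endpoints. The maximum principle gives

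$$\int\ln|P|\,d\varpi\ \ge\ -j\,g(E)\qquad(P\in\Pi_j). \tag{2.2}$$

We also use the Totik–Widom bound for residual polynomials [2], [16]: there is a constant $C_E$ such that, for all $j$,

$$\min_{P\in\Pi_j}\max_{t\in E}|P(t)|\le C_E\,e^{-j\,g(E)}. \tag{2.3}$$

## 3. The CGLS method with an arbitrary start

### 3.1. A conserved rational function

For $j\ge0$ put

$$\rho_j=(r_j,r_j),\qquad d_j=p_j/\rho_j,\qquad \omega_j=(d_j,Md_j),$$

and put $d_{-1}=(p_0-r_0)/\rho_0$. Algorithm 2.1 becomes

$$d_j=d_{j-1}+\frac{r_j}{\rho_j},\qquad r_{j+1}=r_j-\frac{Md_j}{\omega_j}. \tag{3.1}$$

The standard start is $d_{-1}=0$.

**Lemma 3.1.** *The number $\nu=(r_j,p_j)/(r_j,r_j)$ does not depend on $j$, and*

$$\eta_j^2-\eta_{j+1}^2=(2\nu-1)/\omega_j. \tag{3.2}$$

*Proof.* By (3.1), $(r_{j+1},d_j)=(r_j,d_j)-1$ and $(r_{j+1},d_{j+1})=(r_{j+1},d_j)+1$. Expanding $(r_{j+1},M^{-1}r_{j+1})$ gives (3.2). □

Thus the error decreases if and only if $\nu>1/2$. In that case $d_j\neq0$ for $j\ge0$, so the algorithm can stop only at the solution.

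Let $R=(zI-M)^{-1}$, and define the rational functions

$$a_j=z\,(r_j,Rr_j),\qquad h_j=2(r_j,MRd_{j-1})-1,\qquad c_j=(d_{j-1},MRd_{j-1}).$$

They are the coefficients of the quadratic form

$$q_j(X,Y)=c_jX^2-h_jXY+a_jY^2.$$

We call

$$\Delta(z)=h_0(z)^2-4a_0(z)c_0(z) \tag{3.3}$$

the *discriminant* of the pair $(r_0,p_0)$. It is unchanged when both vectors are multiplied by the same nonzero number, and

$$\Delta(\infty)=1,\qquad h_0(0)=1-2\nu,\qquad \Delta(0)=(2\nu-1)^2. \tag{3.4}$$

Expressions of this type generate the integrals of discrete Neumann systems [9], [14]. We borrow this idea from that theory. The use of a quadratic equation for a Stieltjes transform in Section 3.2 comes from the theory of finite-gap Jacobi matrices [15].

The scalar counterpart of (3.1) is

$$Y_j=Y_{j-1}+\frac{X_j}{\rho_j},\qquad X_{j+1}=X_j-\frac{zY_j}{\omega_j}. \tag{3.5}$$

**Theorem 3.2.** *For every solution of (3.5), the value $q_j(X_j,Y_{j-1})$ is independent of $j$. Moreover, $h_j^2-4a_jc_j=\Delta$ at every step, including a final step with $r_j=0$.*

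*Proof.* Since $MR=zR-I$, we have

$$(r_j,MRr_j)=a_j-\rho_j,\qquad (Md_j,RMd_j)=zc_{j+1}-\omega_j.$$

Put $h_j'=2(r_j,MRd_j)+1$. Substituting (3.1) into the definitions gives

$$h_j'=h_j+\frac{2a_j}{\rho_j},\qquad c_{j+1}=c_j+\frac{h_j}{\rho_j}+\frac{a_j}{\rho_j^2},$$

$$h_{j+1}=h_j'-\frac{2zc_{j+1}}{\omega_j},\qquad a_{j+1}=a_j-\frac{zh_j'}{\omega_j}+\frac{z^2c_{j+1}}{\omega_j^2}.$$

These two lines say, respectively, that the two equalities in

$$q_j(X_j,Y_{j-1})=c_{j+1}X_j^2-h_j'X_jY_j+a_jY_j^2=q_{j+1}(X_{j+1},Y_j)$$

hold. Both substitutions in (3.5) have determinant one, so the three forms have the same discriminant. □

The standard start has $\Delta\equiv1$. For the start (2.1), we have $d_{-1}=\varepsilon r_0/\rho_0$, and (3.3) reduces to

$$\Delta(z)=1-4\varepsilon(1+\varepsilon)\,\frac{(r_0,MRr_0)}{(r_0,r_0)}. \tag{3.6}$$

### 3.2. The exact convergence rate

Let

$$E=\text{closure of }\{t\in\mathbf R:\ \Delta(t)<0\}.$$

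The following is our main result.

**Theorem 3.3.** *Let $\nu>1/2$.*

(i) *Algorithm 2.1 terminates if and only if $\Delta\equiv1$. It then takes at most $n$ steps.*

(ii) *If $\Delta\not\equiv1$, then $E$ is a nonempty union of at most $n$ nondegenerate compact intervals in $(0,\infty)$, and*

$$\eta_j^2=(2\nu-1)\min_{P\in\Pi_j}\int P(t)^2\,\frac{d\mu(t)}{t}\qquad(j\ge0). \tag{3.7}$$

*Here $\mu$ is the positive measure determined, for large $|z|$, by*

$$z\int\frac{d\mu(t)}{z-t}=\frac{2a_0(z)}{\sqrt{\Delta(z)}-h_0(z)},\qquad \sqrt{\Delta(\infty)}=1. \tag{3.8}$$

*It consists of finitely many atoms in $(0,\infty)$, possibly none, and the density*

$$\frac{\sqrt{-\Delta(t)}}{2\pi t\,|c_0(t)|}\qquad(t\in E). \tag{3.9}$$

(iii) *If $\Delta\not\equiv1$, there are constants $C_1,C_2>0$, depending on $M,r_0,p_0$, such that*

$$C_1e^{-j\,g(E)}\le\eta_j\le C_2e^{-j\,g(E)}\qquad(j\ge0).$$

*Proof.* Suppose first that $r_N=0$. Then $a_N=0$ and $h_N=-1$, so $\Delta\equiv1$ by Theorem 3.2. With $s_j=M^{1/2}d_j$, the recurrence (3.1) reads

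$$s_j=s_{j-1}+\frac{M^{1/2}r_j}{\|r_j\|^2},\qquad r_{j+1}=r_j-\frac{M^{1/2}s_j}{\|s_j\|^2}.$$

The reversed sequences $r_i'=s_{N-1-i}$ and $s_i'=r_{N-1-i}$ satisfy the same equations, with $s_{-1}'=0$. Hence $s_{N-1},\dots,s_0$ are nonzero residuals of a run with the standard start. They are mutually orthogonal, so $N\le n$.

From now on, suppose that the algorithm does not terminate. We prove the conclusions of (ii) and (iii). They include $E\ne\emptyset$, and so $\Delta\not\equiv1$, which also completes (i).

*Step 1: a bounded Jacobi matrix.* Compare the coefficients of $1/z$ at infinity in

$$\Delta=h_j^2-4a_jc_j=h_j'^2-4a_jc_{j+1}.$$

It follows that $\rho_j\omega_{j-1}+(r_j,Md_{j-1})$ and $\rho_j\omega_j-(r_j,Md_j)$ are constant for $j\ge1$. Since $(r,Md)^2\le\|M\|(r,r)(d,Md)$, the sequences $\rho_j\omega_{j-1}$ and $\rho_j\omega_j$ are bounded.

Let $X_j(z),Y_j(z)$ be the polynomial solution of (3.5) with $X_0=1$ and $Y_{-1}=0$. Then $X_j\in\Pi_j$ has degree exactly $j$, and

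$$zX_j/\rho_j=\omega_j(X_j-X_{j+1})+\omega_{j-1}(X_j-X_{j-1}),$$

where the last term is absent for $j=0$. Thus the polynomials $(-1)^jX_j/\sqrt{\rho_j}$ satisfy the recurrence of the infinite Jacobi matrix with quadratic form

$$\sum_{j\ge0}\omega_j\left(\sqrt{\rho_j}\,y_j+\sqrt{\rho_{j+1}}\,y_{j+1}\right)^2.$$

This matrix is bounded and positive semidefinite, and its off-diagonal entries are positive. By the spectral theorem, there is a positive measure $\mu$ with infinite compact support in $[0,\infty)$ such that

$$\int X_iX_j\,d\mu=\rho_j\delta_{ij}. \tag{3.10}$$

*Step 2: identification of the measure.* For $z$ outside the support of $\mu$, define

$$\tilde X_j=z\int\frac{X_j(t)}{z-t}\,d\mu(t),\qquad \tilde Y_j=\int\frac{tY_j(t)}{z-t}\,d\mu(t)\quad(j\ge0),\qquad \tilde Y_{-1}=-1.$$

These functions satisfy (3.5), because $t/(z-t)=z/(z-t)-1$ and $\int X_j\,d\mu=\rho_0\delta_{j0}$.

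As $z\to\infty$, orthogonality gives $\tilde X_j=O(z^{-j})$, and then (3.5) gives $\tilde Y_{j-1}=O(z^{-j})$. The coefficients of $q_j$ are bounded at infinity. Hence, with $f=\tilde X_0$, Theorem 3.2 yields

$$q_0(f,-1)=q_j(\tilde X_j,\tilde Y_{j-1})=O(z^{-2j})\quad\text{for every }j.$$

The left side is analytic at infinity, so it vanishes identically:

$$c_0f^2+h_0f+a_0=0. \tag{3.11}$$

Since $f(\infty)=a_0(\infty)=\rho_0$ and $h_0(\infty)=-1$, the relevant root is (3.8).

We have $c_0\not\equiv0$, since the standard start terminates. By (3.11), $(2c_0f+h_0)^2=\Delta$. Therefore, apart from finitely many real points, $f$ extends continuously from the upper half-plane to the real axis, with

$$|\operatorname{Im}f|=\frac{\sqrt{\max(-\Delta,0)}}{2|c_0|}.$$

The Stieltjes inversion formula shows that $\mu$ consists of the density (3.9) and finitely many atoms, and that $E\subset\operatorname{supp}\mu$. As the support is infinite, $E\neq\emptyset$. The polynomial $\Delta(t)\det(tI-M)^2$ is monic of degree $2n$, so $E$ has at most $n$ components. By (3.4), $0\notin E$.

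Bessel's inequality for the indicator function of $\{0\}$ gives $\mu(\{0\})\sum_{j\le J}1/\rho_j\le1$ for every $J$. Since $\rho_j\le\|M\|\eta_0^2$ by Lemma 3.1, there is no atom at $0$. So $\operatorname{supp}\mu$ is a compact subset of $(0,\infty)$.

*Step 3: the error.* Let $\hat\eta_j^2$ be the minimum in (3.7). For $P\in\Pi_j$, the polynomial $(P-X_j)/t$ has degree less than $j$ and is orthogonal to $X_j$. Hence $X_j$ attains the minimum, and

$$\hat\eta_j^2=\int X_j^2\,\frac{d\mu}{t}=\int X_j\,\frac{d\mu}{t}.$$

Using $Y_j=\sum_{i\le j}X_i/\rho_i$ and (3.10), we get

$$\hat\eta_j^2-\hat\eta_{j+1}^2=\frac1{\omega_j}\int Y_j\,d\mu=\frac1{\omega_j}.$$

By (3.2), $\eta_j^2-(2\nu-1)\hat\eta_j^2$ is constant. Let $T=\max\operatorname{supp}\mu$. The choice $P=(1-t/T)^j$ shows that $\hat\eta_j\to0$. Also $\rho_j\le T\hat\eta_j^2$ by (3.10), so $\eta_j\to0$. The constant is therefore zero, which proves (3.7).

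*Step 4: the rate.* For the upper bound, multiply the polynomials in (2.3) by a fixed polynomial that equals $1$ at $0$ and vanishes at the atoms of $\mu$.

For the lower bound we use Szegő's classical argument. Let $W$ be the density, with respect to $\varpi$, of the absolutely continuous part of $d\mu/t$. By (3.9), $\ln W$ has only finitely many singularities, all logarithmic, so it is $\varpi$-integrable. Jensen's inequality and (2.2) give, for $P\in\Pi_j$,

$$\int P^2\,\frac{d\mu}{t}\ \ge\ \exp\int\ln(P^2W)\,d\varpi\ \ge\ e^{-2j\,g(E)}\exp\int\ln W\,d\varpi.\qquad\square$$

As a check, take $M=\lambda I$ and the start (2.1) with $\varepsilon>0$. Then (3.6) gives $E=[\lambda,(1+2\varepsilon)^2\lambda]$, so $e^{-g(E)}=\varepsilon/(1+\varepsilon)$. Direct calculation gives $r_{j+1}=\varepsilon r_j/(1+\varepsilon)$.

### 3.3. The intervals that occur

Let $M$ have distinct eigenvalues $\lambda_1<\dots<\lambda_n$. We write $v^{(i)}$ for the component of a vector $v$ along the $i$th orthonormal eigenvector. The double poles of $h_0^2$ and $4a_0c_0$ cancel, so

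$$\Delta(z)=1+\sum_{i=1}^n\frac{F_i}{z-\lambda_i}=\prod_{i=1}^n\frac{z-\xi_i}{z-\lambda_i} \tag{3.12}$$

for some numbers $F_i$ and $\xi_i$.

**Theorem 3.4.** *Let the eigenvalues of $M$ be distinct. Then the $\xi_i$ are real. They can be numbered so that the closed segments $J_i$ with endpoints $\lambda_i,\xi_i$ have disjoint interiors, and $E$ is the union of the nondegenerate $J_i$.*

*Conversely, every family of pairwise disjoint closed segments $J_i\subset(0,\infty)$, with $\lambda_i$ an endpoint of $J_i$, arises from some start with $\nu>1/2$.*

*Proof.* Assume first that all $r_0^{(i)}$ and $F_i$ are nonzero, and that $h_0$ and $(r_0,Rr_0)$ have no common zero. The zeros $t_1,\dots,t_{n-1}$ of $(r_0,Rr_0)$ strictly interlace the $\lambda_i$, and $\Delta(t_i)=h_0(t_i)^2>0$.

These zeros cut the real line into $n$ intervals. In each interval, $\Delta$ has one simple pole and is positive at both ends, so it has a zero. This accounts for all $n$ zeros, and the segments $J_i$ are disjoint.

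Our assumptions say that certain polynomials in $(r_0,d_{-1})$ do not vanish. They hold for (2.1) when $\varepsilon>0$ and all $r_0^{(i)}\neq0$, so they hold on a dense set. By continuity, in general the $\xi_i$ are real and $\max J_i\le\min J_{i+1}$. The description of $E$ now follows from the product in (3.12).

For the converse, let $D$ be that product for the prescribed segments. Choose $t_i$ strictly between $J_i$ and $J_{i+1}$. By interlacing, there is an $r_0$ with nonzero components such that

$$(r_0,Rr_0)=\prod_{i<n}(z-t_i)\Big/\prod_{i\le n}(z-\lambda_i).$$

Determine $d_{-1}$ by the $n$ equations $h_0(t)=-\sqrt{D(t)}$ for $t=0,t_1,\dots,t_{n-1}$. Here $D(t)>0$, and the system is linear with a nonsingular scaled Cauchy matrix.

Since $a_0$ vanishes at these $n$ points, so does $\Delta-D$. Its numerator has degree less than $n$, so $\Delta=D$. Finally, $2\nu-1=\sqrt{D(0)}>0$ by (3.4). □

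### 3.4. Summable errors

The rate formula survives errors that die out.

**Theorem 3.5.** *Let $r_j\neq0$ and $p_j$, $j\ge0$, satisfy $(r_j,p_j)=(r_j,r_j)$ and $\sup_j\|p_j\|/\|r_j\|<\infty$. Suppose that the formulas for $r_{j+1}$ and $p_{j+1}$ in Algorithm 2.1 hold up to errors of norm at most $\varepsilon_j\|r_j\|$, where $\sum\varepsilon_j<\infty$.*

*Then the discriminants $\Delta_j$ of $(r_j,p_j)$ converge to the discriminant $\Delta_\infty$ of a pair with $\nu=1$. If $E_\infty$ is the corresponding set, then*

$$\lim_{j\to\infty}\|r_j\|^{1/j}=\begin{cases}e^{-g(E_\infty)},&\Delta_\infty\not\equiv1,\\ 0,&\Delta_\infty\equiv1.\end{cases}$$

*Proof.* Discriminants lie in a finite-dimensional space of rational functions, on which we fix a norm. They depend smoothly on the pair. The normalized pairs $u_j=(r_j,p_j)/\|r_j\|$ lie in a compact set $S$ of pairs with $\|r\|=1$ and $\nu=1$.

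For $u\in S$, let $\chi(u)$ be the residual norm after one exact step. If $\chi(u)>0$, let $\Phi(u)$ be the normalized pair after that step. Then

$$\|r_{j+1}\|/\|r_j\|=\chi(u_j)+O(\varepsilon_j).$$

Also $u_{j+1}=\Phi(u_j)+O(\varepsilon_j)$ for large $j$, as long as $\chi(u_j)$ is bounded away from zero.

By Theorem 3.3(i) and compactness, $\chi$ is bounded away from zero on the part of $S$ where $\|\Delta-1\|\ge c>0$. There, Theorem 3.2 gives $\Delta_{j+1}=\Delta_j+O(\varepsilon_j)$. If $\|\Delta_j-1\|\ge2c$ for arbitrarily large $j$, summability shows that the sequence eventually stays in this part and converges. If this happens for no $c>0$, then $\Delta_j\to1$. In both cases, the limit is the discriminant of every limit point of $(u_j)$.

Suppose that $\Delta_\infty\not\equiv1$. The limit points of $(u_j)$ form a compact set $\Omega$, near which $\Phi$ and $\ln\chi$ are continuous, and $\Phi(\Omega)\subset\Omega$. Every weak limit of the empirical measures of $(u_j)$ is a $\Phi$-invariant probability measure on $\Omega$. By Theorem 3.3(iii),

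$$\frac1k\sum_{i<k}\ln\chi(\Phi^iu)\to-g(E_\infty)\quad\text{for every }u\in\Omega.$$

By bounded convergence, $\ln\chi$ has mean $-g(E_\infty)$ under every such measure. Hence $j^{-1}\ln\|r_j\|\to-g(E_\infty)$.

Suppose that $\Delta_\infty\equiv1$. The ratios $\|r_{j+1}\|/\|r_j\|$ are bounded above. The smallest of $n$ consecutive ratios tends to zero, since otherwise some limit point would have $\Delta\equiv1$ and a nonzero residual after $n$ exact steps, contrary to Theorem 3.3(i). Thus $\|r_{j+n}\|/\|r_j\|\to0$, and the limit is $0$. □

The Polak–Ribière method [12] for minimizing a function $\varphi$ uses $r_j=-\nabla\varphi(x_j)$, $p_0=r_0$, a line search along $p_j$, and

$$p_{j+1}=r_{j+1}+\beta_jp_j,\qquad \beta_j=(r_{j+1},r_{j+1}-r_j)/\rho_j.$$

**Corollary 3.6.** *Let $\varphi:\mathbf R^n\to\mathbf R$ have a Lipschitz continuous Hessian whose eigenvalues lie between two positive constants, and let $M$ be the Hessian at the minimizer. From any starting point, the Polak–Ribière method with exact line searches either terminates or satisfies the conclusions of Theorem 3.5.*

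*Proof.* Let $H_j$ be the mean of the Hessian over the $j$th step. Exact line searches give $(r_{j+1},p_j)=0$ and $(r_j,p_j)=\rho_j$. Consequently,

$$r_{j+1}=r_j-t_jH_jp_j,\qquad t_j=\frac{\rho_j}{(p_j,H_jp_j)},\qquad \beta_j=-\frac{(r_{j+1},H_jp_j)}{(p_j,H_jp_j)}.$$

As in [12], this gives $\|\beta_jp_j\|=O(\|r_{j+1}\|)$, so $\|r_j\|\le\|p_j\|=O(\|r_j\|)$. Each step therefore decreases $\varphi$ by at least a constant multiple of $\rho_j$, and $\|r_j\|$ tends to zero at least geometrically. Since $H_j=M+O(\|r_j\|)$, the error in the formula for $r_{j+1}$ is $O(\|r_j\|^2)$.

For $j\ge1$ we have $(p_j,H_{j-1}p_{j-1})=0$. Hence

$$(r_{j+1},r_j)=-\beta_{j-1}(r_{j+1},p_{j-1})=t_j\big((H_j-H_{j-1})p_j,\ \beta_{j-1}p_{j-1}\big)=O(\|r_{j-1}\|\rho_j).$$

So $\beta_j=\rho_{j+1}/\rho_j+O(\|r_{j-1}\|)$, and Theorem 3.5 applies with $\varepsilon_j=O(\|r_{j-1}\|)$. □

## 4. Severely ill-conditioned problems

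We now compute the cost of one small error. Consider a sequence of problems with $\kappa\to\infty$ and singular values

$$\sigma_i=\kappa^{(i-1)/(n-1)},\qquad i=1,\dots,n.$$

The normalization $\sigma_1=1$ is no restriction. Let $\varepsilon\in(0,1)$ be the size of the error, put $L=\ln(1/\varepsilon)$, and assume that

$$\ln n=o(\ln\kappa),\qquad \ln\kappa=o(L),\qquad \frac{L\ln\kappa}{n}\to\tau\in(0,\infty). \tag{4.1}$$

An example is $L=(\ln\kappa)^2$ and $n\sim(\ln\kappa)^3/\tau$. Note that $\varepsilon$ is eventually smaller than every fixed power of $1/\kappa$. Let $\gamma\in(0,1)$ be the unique solution of

$$\tau\,\gamma\tan\frac{\pi\gamma}{2}=\pi. \tag{4.2}$$

Put $\delta=2\ln\kappa/(n-1)$, and define $\lambda_l=e^{(l-1)\delta}$ for all integers $l$. The eigenvalues of $M$ are $\lambda_1,\dots,\lambda_n$, and their gaps are at least $\delta$. By (4.1), $\delta L\to2\tau$, the numbers $n,L,1/\delta$ are $\kappa^{o(1)}$, and $\kappa=\varepsilon^{-o(1)}$. All $o(1)$ terms below are uniform in the indices.

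**Lemma 4.1.** *Assume (4.1). Let $\varrho=\varepsilon^{1+o(1)}$, and let $K_i\subset[\lambda_i-\varrho,\lambda_i+\varrho]$, $1\le i\le n$, be intervals of length $\varepsilon^{1+o(1)}$. Fix $\theta>0$. For sufficiently large $\kappa$, the following hold for all $j\ge0$.*

(a) *Some $P\in\Pi_j$ satisfies $|P|\le\exp(1-j\kappa^{-\gamma-\theta})$ on all the intervals $[\lambda_i-\varrho,\lambda_i+\varrho]$.*

(b) *For every $P\in\Pi_j$, the mean of $\ln|P|$ over some $K_i$ is at least $-j\kappa^{-\gamma+\theta}$.*

*Proof.* For $0<s<1/2$ we have the classical Mellin integral

$$I(s)=\int_{-\infty}^\infty e^{sy}\ln|1-e^{-y}|\,dy=\int_0^\infty x^{-s-1}\ln|1-x|\,dx=\frac{\pi}{s}\cot\pi s.$$

This function is positive and decreasing, and (4.2) says that $I(\gamma/2)=2\tau$.

The first integrand is integrable, and is monotone near $\pm\infty$ and on each side of its logarithmic singularity at $0$. Its Riemann sums therefore satisfy

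$$\sum_y e^{sy}\ln|1-e^{-y}|=\frac{I(s)+o(1)}{\delta}=\left(\frac{I(s)}{2\tau}+o(1)\right)L. \tag{4.3}$$

Here $y$ runs over any translate of $\delta\mathbf Z$, with the point in $(-\delta/2,\delta/2]$ omitted, and the estimate is uniform in the translate.

(a) Choose $s$ with $\gamma<2s<\min(1,\gamma+\theta)$. Let $|t-\lambda_i|\le\varrho$ with $1\le i\le n$, and put $b_l=\lambda_l^s\ln|1-t/\lambda_l|$. By (4.3) with $y=\ln(\lambda_l/t)$,

$$\sum_{l\in\mathbf Z,\ l\ne i}b_l=\lambda_i^sL\left(\frac{I(s)}{2\tau}+o(1)\right)>0,\qquad b_i\le-\lambda_i^sL\,(1+o(1)).$$

We remove the two tails. The terms with $l>i$ are negative, so $\sum_{l<i}b_l>0$. As $l<i$ increases, $b_l$ changes sign only once, from positive to negative. Hence $\sum_{l\le0}b_l\ge0$.

For $l>n$, the function $-\ln(1-t/\lambda_l)/t$ increases with $t$. Comparison with $t=\kappa^2e^{\delta/2}$ gives

$$-\sum_{l>n}b_l\le Ct\kappa^{2s-2}/\delta,$$

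where $C$ depends only on $s$. Now put

$$Q(t)=\left(1-\frac{t}{4\kappa^2}\right)^{\lceil4Cn\kappa^{2s}/\delta\rceil}\ \prod_{l=1}^n\left(1-\frac t{\lambda_l}\right)^{\lceil n\lambda_l^s\rceil}.$$

The first factor compensates for the tail $l>n$. Rounding up the other exponents adds at most $n\ln(2\kappa^2)$ to $\ln|Q(t)|$. Thus

$$\ln|Q(t)|\le n\lambda_i^sL\left(\frac{I(s)}{2\tau}-1+o(1)\right)+n\ln(2\kappa^2)\le-1$$

for large $\kappa$, because $I(s)<2\tau$ and $\ln\kappa=o(L)$. The degree $N$ of $Q$ is at most $\kappa^{2s+o(1)}\le\kappa^{\gamma+\theta}$. Take $P=Q^{\lfloor j/N\rfloor}$.

(b) Choose $s$ with $\max(0,\gamma-\theta)<2s<\gamma$. We claim that, uniformly in $\zeta\in\mathbf C\setminus\{0\}$,

$$\sum_{l=1}^n\frac{\lambda_l^{-s}}{|K_l|}\int_{K_l}\ln|1-t/\zeta|\,dt\ \ge\ -\kappa^{-2s+o(1)}. \tag{4.4}$$

Replacing $\zeta$ by $|\zeta|$ does not increase the left side, so let $\zeta>0$. If $2\zeta<\lambda_0$, every integrand is positive.

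Otherwise, let $i$ be the integer with $\ln(\zeta/\lambda_i)\in(-\delta/2,\delta/2]$. By (4.3) with $y=\ln(\zeta/\lambda_l)$,

$$\sum_{l\in\mathbf Z,\ l\ne i}\lambda_l^{-s}\ln|1-\lambda_l/\zeta|=\zeta^{-s}L\left(\frac{I(s)}{2\tau}+o(1)\right). \tag{4.5}$$

The terms with $l\le0$ are nonpositive, so removing them does not decrease the sum. Since $\zeta\ge1/3$, removing those with $l>n$ decreases it by at most

$$\sum_{l>n}\lambda_l^{-s}\ln(3\lambda_l)=\kappa^{-2s+o(1)}.$$

In each remaining term, $|\lambda_l-\zeta|\ge\delta/4$. Replacing the values at $\lambda_l$ by the means over $K_l$ therefore changes the sum by $O(n\varrho/\delta)=o(\kappa^{-1})$.

If $1\le i\le n$, we must also add the term $l=i$. The mean of $\ln|t-\zeta|$ over $K_i$ is at least $\ln(|K_i|/(2e))$, and $\zeta\le2\kappa^2$. So this term is at least $-\zeta^{-s}L(1+o(1))$. Since $I(s)>2\tau$, it is outweighed by the right side of (4.5). This proves (4.4).

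Sum (4.4) over the zeros $\zeta$ of $P$. Since $\sum_{l=1}^n\lambda_l^{-s}\ge1$, assertion (b) follows. □

To state the result for the algorithm, put

$$w=\min_i\frac{|r_0^{(i)}|}{\sigma_i\,\eta_0}.$$

This is the smallest relative component of $A(x_*-x_0)$ along the $n$ left singular vectors. It equals $n^{-1/2}$ when the components have equal size.

**Theorem 4.2.** *Assume (4.1). Suppose that, uniformly in $i$,*

$$|r_0^{(i)}|=\varepsilon^{o(1)}\|r_0\|,\qquad |p_0^{(i)}-r_0^{(i)}|=\varepsilon^{1+o(1)}\|r_0\|. \tag{4.6}$$

*Then, for each fixed $\theta>0$ and sufficiently large $\kappa$, Algorithm 2.1 satisfies*

$$\frac w3\exp\left(-j\kappa^{-\gamma+\theta}\right)\le\frac{\eta_j}{\eta_0}\le\exp\left(1-j\kappa^{-\gamma-\theta}\right)\qquad(j\ge0).$$

*In particular, $g(E)=\kappa^{-\gamma+o(1)}$, and reducing $\eta_j/\eta_0$ to any tolerance between $\varepsilon$ and $w/6$ takes $\kappa^{\gamma+o(1)}$ steps.*

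For the single error (2.1), the second condition in (4.6) follows from the first.

*Proof.* Normalize $\|r_0\|=1$, and write $r=r_0$ and $d=d_{-1}=p_0-r_0$. Then $\nu=1+o(1)$. For $|z-\lambda_i|\le\delta/4$ we have, with analytic remainders,

$$h_0=-1+\frac{2\lambda_ir^{(i)}d^{(i)}}{z-\lambda_i}+O(\varepsilon^{1-o(1)}),$$

$$a_0=\frac{\lambda_i(r^{(i)})^2}{z-\lambda_i}+O(\varepsilon^{-o(1)}),\qquad c_0=\frac{\lambda_i(d^{(i)})^2}{z-\lambda_i}+O(\varepsilon^{2-o(1)}).$$

Hence the residues in (3.12) satisfy

$$F_i=-4\lambda_ir^{(i)}d^{(i)}(1+o(1)),\qquad |F_i|=\varepsilon^{1+o(1)}. \tag{4.7}$$

In particular $\Delta\not\equiv1$, and Theorem 3.3(ii) applies.

Put $\varrho=nL\max_i|F_i|=\varepsilon^{1+o(1)}$. Outside the disjoint discs $|z-\lambda_i|\le\varrho$, we have $\Delta=1+o(1)$ and $h_0=-1+o(1)$. The right side of (3.8) is therefore analytic in this whole region and real on its real part. So $\mu$ is supported in the intervals $[\lambda_i-\varrho,\lambda_i+\varrho]$. The upper bound follows from (3.7) and Lemma 4.1(a).

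For the lower bound, let $K_i=\{\lambda_i-yF_i:\ 1/3\le y\le2/3\}$. On $K_i$,

$$-\Delta\ge\tfrac12-o(1),\qquad |c_0|\le(3+o(1))\frac{\lambda_i(d^{(i)})^2}{|F_i|}.$$

By (3.9) and (4.7), the density of $(2\nu-1)\,d\mu/t$ on $K_i$ is at least

$$\left(\frac{4\sqrt2}{9\pi}-o(1)\right)\frac{(r^{(i)})^2}{\lambda_i|K_i|}\ \ge\ \frac{w^2\eta_0^2}{9|K_i|}.$$

Apply Lemma 4.1(b) to the minimizing polynomial in (3.7), and use Jensen's inequality on the interval $K_i$ that it provides. This gives the lower bound.

The last assertions follow from the two bounds, Theorem 3.3(iii), and $L=\kappa^{o(1)}$. □

With $p_0=r_0$, the same problems are solved in at most $n=\kappa^{o(1)}$ steps. One error thus produces a delay larger than every fixed power of $n$.

By (4.2), $1-\gamma\sim2\tau/\pi^2$ as $\tau\to0$, and $\gamma\sim\sqrt{2/\tau}$ as $\tau\to\infty$. So the number of correct digits must be comparable to $n/\ln\kappa$ before the exponent falls appreciably below the value $1$ in the Chebyshev bound.

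Lemma 4.1 also gives the sharp exponent for the polynomial problem of Section 2.3, for geometric spectra in the range (4.1). The dimension used in [10] corresponds to $\tau=(\ln2)/2$. Here $\gamma\approx0.93$, compared with the exponent $2/5$ obtained there for a different spectrum.

Inserting the dimensions and condition numbers of the test matrices in [8] into (4.2), with $\varepsilon=2^{-53}$, gives values of $\gamma$ between about $0.7$ and $0.97$. This is only an illustration. Theorem 4.2 is asymptotic and assumes a geometric spectrum, and those computations had errors at every step.

## 5. Conclusions

We showed that the CGLS recurrence conserves a rational function $\Delta$, so that later exact steps never remove its departure from $1$. For every start from which the error decreases, $\Delta$ decides whether the method terminates and, if it does not, gives the exact rate. The same rate formula holds for the Polak–Ribière method with exact line searches on smooth uniformly convex functions.

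For geometrically distributed singular values, under (4.1) and (4.6), an error in the first inner product alone raises the number of steps from $\kappa^{o(1)}$ to $\kappa^{\gamma+o(1)}$. In this setting, the weakness of the short recurrence suggested in [8] is therefore a theorem, and it needs no accumulation of rounding errors.
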